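\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Maximal evidence against local realism from two measurement settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A test of local realism with two parties and two settings per party yields at
most $\log_2(4/3)$ bits of evidence per trial. We determine how closely
$d$-dimensional quantum systems can approach this limit when general
measurements with any finite number of outcomes are allowed. The smallest
shortfall is of order $1/\sqrt d$. This order is attained by an explicit
experiment, analyzed with one Bell inequality by the simplified
prediction-based-ratio protocol. For the martingale-based protocol, the
smallest shortfall is of order $(\log d)/\sqrt d$. We also show that, among
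two-question games with no perfect classical strategy, the least losing
probability in dimension $d$ is of order $1/\sqrt d$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A local realistic (LR) model explains measurements on separated systems by
assigning, in advance, an outcome to every setting that each party could
choose. Bell showed that some quantum correlations have no such
explanation~\cite{Bell}. The evidence against LR models from a finite
experiment is expressed by a $p$-value. In a successful and stable experiment,
this $p$-value decreases exponentially with the number of trials. The exponent,
in bits per trial, is the confidence-gain rate. Its best possible value is the
Kullback-Leibler divergence from the experimental distribution to the closest
LR model~\cite{vanDam,ZGK11}.

Zhang, Glancy, and Knill~\cite{ZGK13} introduced the simplified
prediction-based-ratio (PBR) protocol, which makes it practical to compute
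$p$-values for large configurations. Their main example is the
Collins-Gisin-Linden-Massar-Popescu (CGLMP) test~\cite{CGLMP}, in which two
parties keep two settings each while the dimension $d$ grows. For this family,
they compare the gain rate of their protocol with that of the martingale-based
protocol~\cite{Gill03}. The example raises the question of how much a larger
dimension can contribute. What is the highest gain rate that each protocol can
reach with two settings in dimension $d$, if the state, the measurements, and
the Bell inequality are all free?

There are two relevant lines of earlier work. One studies the CGLMP family.
Its gain rate has been optimized numerically~\cite{AGG,Gill07}, and its
violation tends to the algebraic maximum as $d\to\infty$~\cite{ZG,ZRGW}. The
other studies games with two questions per party. If such a game has no perfect
classical strategy, it has no perfect finite-dimensional quantum strategy
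either~\cite{GMS}. Man\v{c}inska and Vidick~\cite{MV} used parallel copies of
Hardy's paradox to construct a game of this kind that can be lost with
probability only $O(d^{-0.13})$, and they proved a lower bound
$\Omega(d^{-2})$ on the losing probability. These are the best previous
exponents of which we are aware.

Here we answer the question up to constant factors in the shortfall from
$\log_2(4/3)$, allowing general measurements with any finite number of
outcomes. First, we show that the shortfall is at least of order $1/\sqrt d$.
Second, we construct experiments that attain this order, and we prove that the
simplified PBR protocol with one Bell inequality achieves their optimal gain
rate exactly. Third, the smallest shortfall for the martingale-based protocol
is larger by a factor of order $\log d$, even with the best experiment and the
best Bell inequality. Fourth, the optimal exponent for two-question games is
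$1/2$, which improves on both exponents of Ref.~\cite{MV}. If the number of
outcomes is restricted instead of the dimension, we again improve both
exponents, but our bounds do not match.

\section{Preliminaries}
\label{sec:prelim}

At each trial, Alice and Bob choose settings $i,j\in\{0,1\}$ according to a
fixed, known distribution. They obtain outcomes $a,b$ from finite sets with
conditional probabilities $q_{ij}(a,b)$. These probabilities arise from
positive-operator-valued measures (POVMs) on a finite-dimensional, possibly
mixed state. We say that the experiment has dimension at most $d$ if at least
one party's system does. An LR model is a mixture of deterministic assignments
$(a_0,a_1,b_0,b_1)$. We write $\langle\cdot\rangle_q$ for the expectation over
settings and outcomes.

We use the three gain rates of Ref.~\cite{ZGK13}. They describe performance on
independent and identical trials, although the underlying $p$-values are also
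valid against LR models with memory. The optimal gain rate is
\begin{equation}
S_q=\min_{p\ \mathrm{LR}}\ \langle\log_2(q/p)\rangle_q .
\end{equation}
A PBR is a function $R\geq0$ of the settings and outcomes such that
$\langle R\rangle_p\leq1$ for every LR model $p$. Given $R$ and the trivial
function $1$, the simplified PBR protocol achieves
\begin{equation}
G_{\mathrm{sPBR}}=\max_{0\leq\omega\leq1}
\langle\log_2(\omega R+1-\omega)\rangle_q .
\label{eq:spbr}
\end{equation}
Jensen's inequality gives $\langle\log_2(Rp/q)\rangle_q\leq0$ for every PBR
$R$ and LR model $p$, so $G_{\mathrm{sPBR}}\leq S_q$.

The martingale-based protocol uses a bounded Bell function $I$, which we
rescale to have minimum $0$ and maximum $1$. Write its Bell inequality as
$\langle I\rangle\leq1-\delta$ and its experimental mean as $1-\eta$. If
$\eta<\delta$, the gain rate is
\begin{equation}
G_{\mathrm{mart}}=(1-\eta)\log_2\frac{1-\eta}{1-\delta}
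+\eta\log_2\frac{\eta}{\delta},
\label{eq:mart}
\end{equation}
and otherwise it is zero.

The quantities that we wish to determine are the shortfalls
\begin{align}
\Delta(d)&=\log_2(4/3)-\sup S_q,\\
\Delta_{\mathrm{mart}}(d)&=\log_2(4/3)-\sup G_{\mathrm{mart}} .
\end{align}
Both suprema range over all two-setting experiments of dimension at most $d$
and all setting distributions. The second also ranges over all Bell
inequalities.

We need two more notions. A \emph{game} specifies a set of winning outcome
pairs for each setting pair. We call it \emph{nontrivial} if no deterministic
assignment wins for all four setting pairs. Its losing probability is
$\epsilon=\frac14\sum_{ij}\epsilon_{ij}$, where $\epsilon_{ij}$ is the
probability under $q_{ij}$ of a pair that is not winning. The \emph{local
weight} $\lambda(q)$ is the largest $\lambda$ such that $q\geq\lambda p$
entrywise for some LR model $p$~\cite{EPR2}.

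\section{Optimal two-setting experiments}
\label{sec:optimal}

Our main result is the following.

\begin{theorem}
\label{thm:main}
For two parties, two settings per party, and POVMs with any finite number of
outcomes, every $d\geq2$ satisfies
\begin{equation}
\frac{1}{78\sqrt d}\leq\Delta(d)\leq\frac{5}{\sqrt d}.
\end{equation}
The infimum of the losing probability, over all nontrivial games and all
experiments of dimension at most $d$, lies between $1/(28\sqrt d)$ and
$6/\sqrt d$.
\end{theorem}

The lower bounds come from Theorem~\ref{thm:limit} and the upper bounds from
Theorem~\ref{thm:experiment}.

\subsection{Limits on the gain rate}

The gain rate is limited by the purity of the reduced state.

\begin{theorem}
\label{thm:limit}
Consider a two-setting experiment on a pure state whose reduced state $\rho$
has purity $P=\tr\rho^2$. For every nontrivial game and every setting
distribution,
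\begin{gather}
\epsilon\geq\sqrt P/28,\qquad \lambda(q)\geq\sqrt P/28,
\label{eq:weight}\\
S_q\leq\log_2(4/3)-\sqrt P/78 .
\label{eq:limit}
\end{gather}
For any two-setting experiment of dimension at most $d$, on a pure or mixed
state, the same bounds hold with $P$ replaced by $1/d$.
\end{theorem}

The proof is in App.~\ref{app:limit}. The idea of expanding the purity as a sum
over outcomes is from Ref.~\cite{MV}. We expand it over the outcomes of all
four measurements, so that it becomes a quartic expression in the probability
amplitudes. Deleting the losing amplitudes makes this expression vanish. The
deleted amplitudes must therefore have norm at least of order $P^{1/4}$.

\subsection{An experiment of optimal order}
\label{sec:experiment}

Let $n\geq4$ be a power of $2$, let $F$ be the field with $n$ elements, and let
$\tau:F\to\{0,1\}$ be the field trace. The map $\tau$ is additive modulo $2$,
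is not identically zero, and satisfies $\tau(z^2)=\tau(z)$. Put
$\chi(z)=(-1)^{\tau(z)}$. Then $\sum_{v\in F}\chi(vz)$ equals $n$ if $z=0$ and
vanishes otherwise.

We first describe the game. Alice reports a point $(x,y)\in F^2$. With setting
$j$, Bob reports a triple $(r,s,t)\in F^3$ such that $\tau(r)=\tau(s)=j$. There
are $n^3/4$ such triples. Either party may instead abstain, which we denote by
$\bot$. They win if neither abstains and
\begin{equation}
y=rx^2+sx+t+is^2,
\label{eq:win}
\end{equation}
where $i\in\{0,1\}$ is Alice's setting. Thus Bob names a parabola, Alice's
setting determines whether it is shifted, and her point must lie on it.

This game is nontrivial. Suppose that an assignment wins for all four setting
pairs. Let $(r,s,t)$ be the sum of Bob's two triples, and let $z$ be the sum of
Alice's two $x$ coordinates. Then $\tau(r)=\tau(s)=1$, so $s\neq0$. Adding the
four instances of Eq.~\eqref{eq:win} gives $rz^2+sz+s^2=0$. Multiplication by
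$r/s^2$ yields
\begin{equation}
r=(rz/s)^2+rz/s .
\end{equation}
The right-hand side has trace zero, which is a contradiction.

We score a trial with the Bell function
\begin{equation}
R=\begin{cases}
4/3&\text{if the parties win},\\
2/3&\text{if exactly one abstains},\\
1&\text{if both abstain},\\
0&\text{otherwise}.
\end{cases}
\label{eq:R}
\end{equation}

Next we describe the state. Let $\Omega$ consist of the pairs $(u,v)\in F^2$
with $v\notin\{0,1\}$, together with the pairs $(u,1)$ with $\tau(u)=0$. Put
$\nu_1=2$, and put $\nu_v=1$ for $v\notin\{0,1\}$. Each party's Hilbert space
has an orthonormal basis consisting of the vectors $\ket{u,v}$ with
$(u,v)\in\Omega$ and two further vectors $\ket{e_0},\ket{e_1}$. Its dimension
is
\begin{equation}
d_n=n^2-3n/2+2\leq n^2 .
\end{equation}
With $Z=n(n+3)$, the normalized shared state is
\begin{align}
\ket\psi=\frac1{\sqrt Z}\Big[&\sqrt{2n}\,
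\big(\ket{e_0}\ket{e_0}+\ket{e_1}\ket{e_1}\big)\notag\\
&+\sum_{(u,v)\in\Omega}\sqrt{\nu_v}\,\ket{u,v}\ket{u,v}\Big].
\label{eq:state}
\end{align}

Every POVM element has the form $\ket\phi\bra\phi$, so we list the vectors
$\ket\phi$. With setting $i$, Alice uses $\ket{e_{1-i}}$ for $\bot$ and
\begin{equation}
\ket{A^i_{xy}}=\frac1n\Big[\ket{e_i}
+\!\!\sum_{(u,v)\in\Omega}\!\!\chi(vy+uvx^2+iu)\ket{u,v}\Big]
\label{eq:alice}
\end{equation}
for the outcome $(x,y)$. Let $\ket{f_j}=(\ket{e_0}+(-1)^j\ket{e_1})/\sqrt2$.
With setting $j$, Bob uses $\ket{f_{1-j}}$ for $\bot$ and
\begin{equation}
\ket{B^j_{rst}}=\frac2n\Big[\frac{\ket{f_j}}{\sqrt n}
+\sum_{v\neq0}\frac{\chi(vt)}{\sqrt{\nu_v}}\ket{r+vs^2,v}\Big]
\label{eq:bob}
\end{equation}
for the outcome $(r,s,t)$. The term with $v=1$ is defined because
$\tau(r+s^2)=0$.

Two ingredients are borrowed. On the span of $\ket{e_0}$ and $\ket{e_1}$, the
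state is a Bell pair whose amplitudes supply the sign $(-1)^{ij}$ of the
Clauser-Horne-Shimony-Holt inequality~\cite{CHSH}. The phase $\chi(u)$ that
distinguishes Alice's settings, written in the Fourier variables $(uv,v)$, is
one of Dillon's bent functions~\cite{Dillon}.

\begin{theorem}
\label{thm:experiment}
Let $n\geq4$ be a power of $2$. The vectors above define POVMs. For each
setting pair, the parties win with probability $n/(n+3)$. The events that only
Alice abstains, that only Bob abstains, and that both abstain each have
probability $1/(n+3)$. For uniformly distributed settings, $R$ is a PBR, and
the simplified PBR protocol using $R$ achieves
\begin{equation}
G_{\mathrm{sPBR}}=S_q=\log_2\frac43-\frac{\log_2(16/3)}{n+3}.
\label{eq:exact}
\end{equation}
\end{theorem}

The probabilities are derived in App.~\ref{app:prob}, and Eq.~\eqref{eq:exact}
is proved in App.~\ref{app:exact}. The four probabilities sum to one, so the
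parties always win when neither abstains.

The upper bounds of Theorem~\ref{thm:main} follow. For $d\geq16$, choose the
power of two $n$ with $n\leq\sqrt d<2n$. Then $d_n\leq d$, the shortfall in
Eq.~\eqref{eq:exact} is less than $5/\sqrt d$, and the losing probability
$3/(n+3)$ is less than $6/\sqrt d$. For $d<16$, both upper bounds exceed $1$
and hold trivially.

\subsection{Cost of the analysis}

Evaluating $R$ takes a fixed number of operations in $F$, which requires time
polynomial in $\log d$. The protocol has one weight to learn, and for the ideal
experiment its optimal value is $\omega=1$. A direct optimization over LR
models would instead involve $(n^2+1)^2(n^3/4+1)^2$ deterministic assignments,
a number of order $d_n^5$.

\section{Protocol comparison}
\label{sec:comparison}

Table~\ref{tab:rates} lists the gain rates of the two protocols for the
experiment of Sec.~\ref{sec:experiment}. The martingale-based rate is lower. A
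different experiment or Bell inequality might reduce the difference, but for
large $d$ it cannot remove it.

\begin{table}[tb]
\caption{Gain rates in bits per trial with the Bell function of
Eq.~\eqref{eq:R}. The common limit is $\log_2(4/3)\approx0.415$.}
\label{tab:rates}
\begin{ruledtabular}
\begin{tabular}{rrcc}
$n$&$d_n$&$G_{\mathrm{mart}}$&$G_{\mathrm{sPBR}}=S_q$\\
\hline
4&12&0.021&0.070\\
8&54&0.084&0.195\\
16&234&0.169&0.288\\
32&978&0.249&0.346\\
64&4002&0.311&0.379
\end{tabular}
\end{ruledtabular}
\end{table}

\begin{theorem}
\label{thm:mart}
For the experiments allowed in Theorem~\ref{thm:main} and every $d\geq2$,
\begin{equation}
\frac{\log_2d}{280\sqrt d}\leq\Delta_{\mathrm{mart}}(d)
\leq\frac{2\log_2d}{\sqrt d}.
\end{equation}
\end{theorem}

The proof is in App.~\ref{app:mart}. The logarithm arises because
Eq.~\eqref{eq:mart} depends on the experiment only through its mean score. The
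simplified PBR protocol can also exploit the fact that a failed trial is an
abstention, whose score is bounded away from zero.

We can also compare with the CGLMP tests of Ref.~\cite{ZGK13}, which use states
of Chen \emph{et al.}~\cite{Chen}. The closed-form states of Ref.~\cite{Chen}
have Schmidt coefficients proportional to $[(k+1)(d-k)]^{-1/2}$, with
$0\leq k<d$. The squares of these numbers sum to $2H_d/(d+1)$, where
$H_d=\sum_{k=1}^d1/k$. The reduced state therefore has an eigenvalue larger
than $1/(2H_d)$, and Eq.~\eqref{eq:limit} gives
\begin{equation}
S_q\leq\log_2\frac43-\frac1{156H_d}
\end{equation}
for every two-setting experiment on these states. To reach a shortfall
$\gamma$, they need a dimension exponential in $1/\gamma$. By
Theorem~\ref{thm:main}, the least sufficient dimension is of order
$1/\gamma^2$. Ref.~\cite{ZGK13} conjectures that $G_{\mathrm{sPBR}}=S_q$ for
its CGLMP tests. We do not settle that conjecture, but Eq.~\eqref{eq:exact}
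gives the same equality for a family whose shortfall has the optimal order.

\section{Extensions}
\label{sec:extensions}

The optimal order of the losing probability can also be reached with a
maximally entangled state. Keep the measurements of Sec.~\ref{sec:experiment},
and use the maximally entangled state on the vectors $\ket{u,v}$ with
$v\notin\{0,1\}$. Its squared overlap with $\ket\psi$ is $(n-2)/(n+3)$, so its
component orthogonal to $\ket\psi$ has squared norm $5/(n+3)$. By the triangle
inequality, its losing probability is at most
$(\sqrt3+\sqrt5)^2/(n+3)<16/(n+3)$.

One can also limit each measurement to $m$ outcomes and allow any finite
dimension. Our measurements have at most $n^3/4+1$ outcomes. They therefore
give a shortfall and a losing probability of $O(m^{-1/3})$. Since their
elements have rank one, they extend to orthonormal bases of $\mathbb C^m$, so
this rate is available with measurements of the type used in CGLMP tests. In
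App.~\ref{app:outcomes}, we show that every nontrivial game satisfies
\begin{equation}
\epsilon\geq1/(16m),
\label{eq:outcomes}
\end{equation}
and that the shortfall is at least $1/(45m)$. The corresponding bounds of
Ref.~\cite{MV} on the losing probability are $O(m^{-0.13})$ and
$\Omega(m^{-2})$. The optimal exponent in $m$ thus lies between $1/3$ and $1$.
We have not determined it, nor the best constants in Theorem~\ref{thm:main}.

\appendix*
\section{}

\subsection{Proof of Theorem~\ref{thm:limit}}
\label{app:limit}

\emph{The losing probability.} Split each POVM element into rank-one terms, and
let each new outcome win or lose as its parent outcome does. The game remains
nontrivial, and the $\epsilon_{ij}$ are unchanged. We may thus assume that the
POVM elements are $\ket{A^i_a}\bra{A^i_a}$ and $\ket{B^j_b}\bra{B^j_b}$.

Write the state in Schmidt form as $\sum_kc_k\ket k\ket k$. Define matrices
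$C=\operatorname{diag}(c_k)$, $U_i(a,k)=\langle A^i_a|k\rangle$, and
$V_j(b,k)=\langle B^j_b|k\rangle$. Completeness of the POVMs gives
$U_i^\dagger U_i=V_j^\dagger V_j=1$. The amplitude matrices
$M_{ij}=U_iCV_j^{T}$ satisfy $q_{ij}(a,b)=|M_{ij}(a,b)|^2$. Their nonzero
singular values are the $c_k$, so their Schatten $4$-norms are
$\|M_{ij}\|_4=P^{1/4}$. Furthermore,
$M_{00}M_{10}^\dagger=U_0C^2U_1^\dagger$ and
$M_{11}M_{01}^\dagger=U_1C^2U_0^\dagger$. Hence
\begin{equation}
\tr\big(M_{00}M_{10}^\dagger M_{11}M_{01}^\dagger\big)=\tr C^4=P .
\label{eq:quartic}
\end{equation}
The left-hand side is the sum over all assignments of
\[
M_{00}(a_0,b_0)\overline{M_{10}(a_1,b_0)}\,
M_{11}(a_1,b_1)\overline{M_{01}(a_0,b_1)} .
\]

Let $L_{ij}$ agree with $M_{ij}$ on losing pairs and vanish on winning pairs.
Then $\|L_{ij}\|_4\leq\|L_{ij}\|_2=\sqrt{\epsilon_{ij}}$. Every assignment
contains a losing pair, so the trace in Eq.~\eqref{eq:quartic} becomes zero
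when each $M_{ij}$ is replaced by $M_{ij}-L_{ij}$. Expand this zero trace into
sixteen terms. One term equals $P$. We bound the other fifteen by H\"older's
inequality $|\tr(X_1X_2X_3X_4)|\leq\prod_k\|X_k\|_4$~\cite{Bhatia}, obtaining
\begin{equation}
P\leq\prod_{ij}\big(P^{1/4}+\sqrt{\epsilon_{ij}}\big)-P .
\end{equation}
By the inequality between the geometric and arithmetic means and the concavity
of the square root, the product is at most $(P^{1/4}+\sqrt\epsilon)^4$.
Therefore
\begin{equation}
\epsilon\geq(2^{1/4}-1)^2\sqrt P\geq\sqrt P/28 .
\end{equation}

\emph{The local weight.} The number $\lambda(q)$ is the largest total mass of a
non-negative measure on assignments whose four pair marginals are bounded by
the $q_{ij}$. By linear programming duality (compare Ref.~\cite{ABM}),
\begin{equation}
\lambda(q)=\min_\ell\sum_{ij}\sum_{a,b}q_{ij}(a,b)\,\ell_{ij}(a,b),
\label{eq:dual}
\end{equation}
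where $\ell_{ij}\geq0$ and $\sum_{ij}\ell_{ij}(a_i,b_j)\geq1$ for every
assignment. Take an optimal $\ell$, and declare a pair winning when
$\ell_{ij}(a,b)<1/4$. This game is nontrivial, and Eq.~\eqref{eq:dual} gives
$\lambda(q)\geq\frac14\sum_{ij}\epsilon_{ij}=\epsilon$. This proves
Eq.~\eqref{eq:weight}.

In an experiment of dimension at most $d$, the state is a mixture of pure
states with $P\geq1/d$. The losing probability is linear in $q$ and the local
weight is concave, so both are at least $1/(28\sqrt d)$.

\emph{The gain rate.} We use a standard gluing argument (compare
Ref.~\cite{Fine}). Let $q'$ be any no-signaling distribution. Three of the four
setting pairs form a path through the four measurements. Sampling the outcomes
along this path as a Markov chain gives an LR model that agrees with $q'$ on
those three pairs. Averaging over the omitted pair gives an LR model
$p'\geq\frac34q'$.

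Put $\lambda=\lambda(q)$, and write $q=\lambda p_0+(1-\lambda)q'$, where $p_0$
is LR and $q'$ is no-signaling. Then
\begin{equation}
q\leq\lambda p_0+\tfrac43(1-\lambda)p'=\tfrac13(4-\lambda)\,p
\label{eq:dominate}
\end{equation}
for an LR model $p$. For every setting distribution, it follows that
\begin{equation}
S_q\leq\log_2\frac{4-\lambda}{3}\leq\log_2\frac43-\frac{\lambda}{4\ln2}.
\label{eq:fromweight}
\end{equation}
Since $112\ln2<78$, this proves Eq.~\eqref{eq:limit} and its version for
dimension at most $d$.

\subsection{The outcome probabilities}
\label{app:prob}

The state in Eq.~\eqref{eq:state} is normalized because
$\sum_{(u,v)\in\Omega}\nu_v=n(n-2)+n$ and $4n+n(n-1)=Z$.

Squaring is an additive bijection of $F$. Thus the functions
$(x,y)\mapsto\chi(vy+uvx^2)$ with $(u,v)\in\Omega$ are distinct nontrivial
characters of $F^2$. By their orthogonality,
\begin{equation}
\sum_{x,y}\ket{A^i_{xy}}\bra{A^i_{xy}}=\ket{e_i}\bra{e_i}+\Pi,
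\end{equation}
where $\Pi$ projects onto the span of the vectors $\ket{u,v}$. Adding the
element for $\bot$ gives the identity.

For Bob, fix $(u,v)\in\Omega$ and count the pairs $(r,s)$ with
$\tau(r)=\tau(s)=j$ and $r+vs^2=u$. In terms of $z=s^2$, the conditions are
\[
\tau(z)=j,\qquad\tau(vz)=j+\tau(u)\pmod 2 .
\]
For $v\notin\{0,1\}$, these linear conditions are independent. For $v=1$, they
coincide because $\tau(u)=0$. In both cases the count is $n\nu_v/4$, for either
value of $j$. Summing over $t$ removes all cross terms in
$\ket{B^j_{rst}}\bra{B^j_{rst}}$, so
\begin{equation}
\sum_{r,s,t}\ket{B^j_{rst}}\bra{B^j_{rst}}
=\frac4n\Big[\frac n4\ket{f_j}\bra{f_j}+\frac n4\Pi\Big].
\end{equation}
Again, adding the element for $\bot$ gives the identity.

We now compute the amplitudes. For $u=r+vs^2$, the identities
$\tau(z^2)=\tau(z)$ and $\tau(r)=j$ give
\begin{align*}
\chi(uvx^2)&=\chi(vrx^2+vsx),\\
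\chi(iu)&=(-1)^{ij}\chi(ivs^2).
\end{align*}
Put $g=y+rx^2+sx+t+is^2$. Since $\langle e_i|f_j\rangle=(-1)^{ij}/\sqrt2$, we
obtain
\begin{equation}
\big(\bra{A^i_{xy}}\otimes\bra{B^j_{rst}}\big)\ket\psi
=\frac{2(-1)^{ij}}{n^2\sqrt Z}\Big[1+\sum_{v\neq0}\chi(vg)\Big].
\end{equation}
The term $1$ comes from the Bell pair and completes the character sum. The
bracket equals $n$ if Eq.~\eqref{eq:win} holds and vanishes otherwise. Each of
the $n^4/4$ winning pairs therefore has probability $4/(n^2Z)$, for a total of
$n/(n+3)$.

If a party abstains, only the Bell pair contributes. Each of the $n^3/4$ pairs
in which only Alice abstains has probability $4/(n^2Z)$. Each of the $n^2$
pairs in which only Bob abstains has probability $1/(nZ)$. The pair
$(\bot,\bot)$ has probability $n/Z$. Each of these three events thus has total
probability $1/(n+3)$. We have also shown that $q_{ij}$ is uniform within each
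of the four events.

\subsection{Proof of $G_{\mathrm{sPBR}}=S_q$}
\label{app:exact}

To show that $R$ is a PBR for uniform settings, we check that its sum over the
four setting pairs is at most $4$ for every assignment. Suppose that Alice
abstains for $k$ of her settings and Bob for $l$ of his. If $k=l=0$, at most
three setting pairs are won, so the sum is at most $4$. Otherwise, the sum is
at most
\begin{multline*}
\tfrac43(2-k)(2-l)+\tfrac23\big[k(2-l)+l(2-k)\big]+kl\\
=\tfrac{16}3-\tfrac43(k+l)+kl .
\end{multline*}
For $(k,l)=(1,0),(2,0),(1,1),(2,1),(2,2)$, this equals
$4,\frac83,\frac{11}3,\frac{10}3,4$, respectively. The remaining cases are
symmetric.

Next we construct an LR model $p$ with $q/p=R$ wherever $q>0$. Let $q^*_{ij}$
be uniform on the winning pairs. Equation~\eqref{eq:win} has exactly one
solution $y$ given $(x,r,s,t)$, and exactly one solution $t$ given $(x,y,r,s)$.
Thus both marginals of $q^*_{ij}$ are uniform on the outcomes other than
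$\bot$, and $q^*$ is no-signaling. Consider the following four LR models.
\begin{enumerate}
\item Omit a uniformly random setting pair, and reproduce $q^*$ on the other
three by gluing. The omitted pair is lost, because the game is nontrivial.
\item Let Alice abstain for one uniformly random setting, and reproduce $q^*$
on the two pairs containing her other setting.
\item Do the same with the parties exchanged.
\item Let both parties always abstain.
\end{enumerate}
Mix these models with weights $(n-4,3,3,1)/(n+3)$, which are non-negative for
$n\geq4$. For each setting pair, the mixture $p$ wins with probability
\[
\frac{\frac34(n-4)+\frac32+\frac32}{n+3}=\frac34\cdot\frac n{n+3}.
\]
Each single-abstention event has probability $\frac32/(n+3)$, and double
abstention has probability $1/(n+3)$. Like $q$, the model $p$ is uniform within
each of these events. Hence $q/p=R$ wherever $q>0$.

Taking $\omega=1$ in Eq.~\eqref{eq:spbr}, we conclude that
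\begin{equation}
S_q\leq\langle\log_2R\rangle_q\leq G_{\mathrm{sPBR}}\leq S_q .
\end{equation}
The common value is $[n\log_2(4/3)+2\log_2(2/3)]/(n+3)$, which is
Eq.~\eqref{eq:exact}. This completes the proof of
Theorem~\ref{thm:experiment}.

\subsection{Proof of Theorem~\ref{thm:mart}}
\label{app:mart}

For the lower bound, consider any experiment of dimension at most $d$ and any
Bell inequality, with $\eta$ and $\delta$ as in Eq.~\eqref{eq:mart}. We may
assume that $\eta<\delta$. Put $\lambda=1/(28\sqrt d)$. By
Theorem~\ref{thm:limit}, $q\geq\lambda p_0$ for an LR model $p_0$. Taking the
expectation of $1-I\geq0$ gives $\eta\geq\lambda\delta$. Taking the expectation
of $I\geq0$ in Eq.~\eqref{eq:dominate} gives $1-\eta\leq\frac43(1-\delta)$.
Substitution into Eq.~\eqref{eq:mart} yields
\begin{equation}
G_{\mathrm{mart}}\leq\log_2\tfrac43-\delta\,\varphi(\eta/\delta),
\end{equation}
where $\varphi(z)=z\log_2[4/(3z)]$. The function $\varphi$ is concave, and
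$\varphi(\lambda)\leq\varphi(1/28)<0.19<\varphi(1)$. Since
$\lambda\leq\eta/\delta\leq1$, we have
$\varphi(\eta/\delta)\geq\varphi(\lambda)$.

If $\delta\geq1/5$, the shortfall is therefore at least $\varphi(\lambda)/5$.
If $\delta<1/5$, Eq.~\eqref{eq:mart} gives $G_{\mathrm{mart}}\leq\log_2(5/4)$.
The shortfall is then at least $\log_2(16/15)>0.09>\varphi(\lambda)/5$. In both
cases it is at least
\[
\frac{\varphi(\lambda)}5=\frac{\log_2(112\sqrt d/3)}{140\sqrt d}
\geq\frac{\log_2d}{280\sqrt d}.
\]

For the upper bound, use the experiment of Sec.~\ref{sec:experiment} with
$I=3R/4$. Then $\delta=1/4$ and $\eta=5/[4(n+3)]<\delta$. With $h$ denoting the
binary entropy, Eq.~\eqref{eq:mart} becomes
\begin{equation}
G_{\mathrm{mart}}=\log_2\tfrac43-h(\eta)+\eta\log_23 .
\end{equation}
Because $h(\eta)\leq\eta\log_2(e/\eta)$, the shortfall is at most
$\eta\log_2(1/\eta)$. For $d\geq16$, choose $n$ with $n\leq\sqrt d<2n$. Then
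$\eta\leq5/(2\sqrt d)$ and $1/\eta\leq2n\leq d^{3/4}$, so the shortfall is less
than $2(\log_2d)/\sqrt d$. For $2\leq d<16$, this bound exceeds $1$ and holds
trivially.

\subsection{Bounded numbers of outcomes}
\label{app:outcomes}

By purification and dilation, we may assume that the state is a unit vector
$\psi$ and that the measurements are projective. Let $A_a$ be the projectors
for Alice's setting $0$, of which there are at most $m$. Let $B_{aj}$ project
onto the outcomes of Bob's setting $j$ that win together with $a$.

As in Ref.~\cite{MV}, nontriviality has the following consequence. For each
pair of outcomes $a,a'$ of Alice's two settings, there is a setting $j(a,a')$
for which no outcome of Bob wins with both. Let $Q_{aj}$ project onto the
outcomes $a'$ of Alice's setting $1$ with $j(a,a')=j$. Then $Q_{a0}+Q_{a1}=1$,
and
\begin{gather*}
\textstyle\sum_a\|(1-B_{aj})A_a\psi\|^2=\epsilon_{0j},\\
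\|B_{aj}Q_{aj}\psi\|^2\leq\epsilon_{1j}.
\end{gather*}
Insert $1=(1-B_{aj})+B_{aj}$ into each term of
$1=\sum_{a,j}\langle A_a\psi|Q_{aj}\psi\rangle$. The Cauchy-Schwarz inequality
gives
\begin{align}
1&\leq\sum_{a,j}\Big[\|(1-B_{aj})A_a\psi\|
+\|A_a\psi\|\sqrt{\epsilon_{1j}}\Big]\notag\\
&\leq\sqrt m\sum_{ij}\sqrt{\epsilon_{ij}}\leq4\sqrt{m\epsilon}.
\end{align}
This proves Eq.~\eqref{eq:outcomes}. The argument following
Eq.~\eqref{eq:dual} then gives $\lambda(q)\geq1/(16m)$. By
Eq.~\eqref{eq:fromweight}, the shortfall is at least
$1/(64m\ln2)>1/(45m)$.

\begin{thebibliography}{99}

\bibitem{Bell}
J.~S. Bell. On the Einstein Podolsky Rosen paradox.
\emph{Physics}, 1:195, 1964.

\bibitem{vanDam}
W.~van Dam, R.~D. Gill, and P.~D. Gr\"unwald. The statistical strength of
nonlocality proofs. \emph{IEEE Trans. Inf. Theory}, 51:2812, 2005.

\bibitem{ZGK11}
Y.~Zhang, S.~Glancy, and E.~Knill. Asymptotically optimal data analysis for
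rejecting local realism. \emph{Phys. Rev. A}, 84:062118, 2011.

\bibitem{ZGK13}
Y.~Zhang, S.~Glancy, and E.~Knill. Efficient quantification of experimental
evidence against local realism. arXiv:1303.7464, 2013.

\bibitem{CGLMP}
D.~Collins, N.~Gisin, N.~Linden, S.~Massar, and S.~Popescu. Bell inequalities
for arbitrarily high-dimensional systems.
\emph{Phys. Rev. Lett.}, 88:040404, 2002.

\bibitem{Gill03}
R.~D. Gill. Time, finite statistics, and Bell's fifth position.
arXiv:quant-ph/0301059, 2003.

\bibitem{AGG}
A.~Ac\'in, R.~Gill, and N.~Gisin. Optimal Bell tests do not require maximally
entangled states. \emph{Phys. Rev. Lett.}, 95:210402, 2005.

\bibitem{Gill07}
R.~D. Gill. Better Bell inequalities (passion at a distance).
\emph{IMS Lecture Notes--Monograph Series}, 55:135, 2007.

\bibitem{ZG}
S.~Zohren and R.~D. Gill. Maximal violation of the CGLMP inequality for
infinite dimensional states. \emph{Phys. Rev. Lett.}, 100:120406, 2008.

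\bibitem{ZRGW}
S.~Zohren, P.~Reska, R.~D. Gill, and W.~Westra. A tight Tsirelson inequality
for infinitely many outcomes. \emph{Europhys. Lett.}, 90:10002, 2010.

\bibitem{GMS}
N.~Gisin, A.~A. M\'ethot, and V.~Scarani. Pseudo-telepathy: input cardinality
and Bell-type inequalities. arXiv:quant-ph/0610175, 2006.

\bibitem{MV}
L.~Man\v{c}inska and T.~Vidick. Unbounded entanglement in nonlocal games.
arXiv:1402.4145, 2014.

\bibitem{EPR2}
A.~C. Elitzur, S.~Popescu, and D.~Rohrlich. Quantum nonlocality for each pair
in an ensemble. \emph{Phys. Lett. A}, 162:25, 1992.

\bibitem{CHSH}
J.~F. Clauser, M.~A. Horne, A.~Shimony, and R.~A. Holt. Proposed experiment to
test local hidden-variable theories. \emph{Phys. Rev. Lett.}, 23:880, 1969.

\bibitem{Dillon}
J.~F. Dillon. \emph{Elementary Hadamard Difference Sets}. PhD thesis,
University of Maryland, 1974.

\bibitem{Chen}
J.-L. Chen, C.~Wu, L.~C. Kwek, C.~H. Oh, and M.-L. Ge. Violating Bell
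inequalities maximally for two $d$-dimensional systems.
\emph{Phys. Rev. A}, 74:032106, 2006.

\bibitem{Bhatia}
R.~Bhatia. \emph{Matrix Analysis}, Chapter IV. Springer, 1997.

\bibitem{ABM}
S.~Abramsky, R.~S. Barbosa, and S.~Mansfield. Contextual fraction as a measure
of contextuality. \emph{Phys. Rev. Lett.}, 119:050504, 2017.

\bibitem{Fine}
A.~Fine. Hidden variables, joint probability, and the Bell inequalities.
\emph{Phys. Rev. Lett.}, 48:291, 1982.

\end{thebibliography}

\end{document}
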